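# THE MINIMAX RATE OF FULLY FIRST-ORDER BYZANTINE-ROBUST FEDERATED BILEVEL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a federated bilevel problem can be solved from stochastic gradients when a fraction δ of the n clients is Byzantine. Let σ_f, σ_g be the noise levels and ζ_f, ζ_g the heterogeneity levels of the two objectives. Under the assumptions of the recent method FOBFBL-M, the optimal squared hypergradient norm after K oracle calls per client has order

$$\frac1K+\Big(\frac{\sigma_f^2}{nK}\Big)^{1/2}+\Big(\frac{\sigma_g^2}{nK}\Big)^{1/3}+\frac{\delta\sigma_f^2}{K}+\Big(\frac{\delta\sigma_g^2}{K}\Big)^{1/2}+\delta^2(\zeta_f^2+\zeta_g^2)+\min\{\delta\zeta_g,\delta^2\},$$

whenever this quantity is at most one and δ is bounded away from 1/2. A single-loop method attains this rate without logarithmic factors, and no algorithm can improve any term. At constant heterogeneity, the error floor falls from √δ to δ². The leading sampling terms keep their full linear speedup in n. We also obtain the optimal Byzantine terms for every order of lower-level smoothness, and the optimal rate under an upper-level PL condition up to an exponentially small transient.

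## 1 INTRODUCTION

In federated bilevel optimization, clients jointly tune an outer variable through the solution of an inner training problem. Some clients may be Byzantine and send arbitrary messages. The target is then defined by the unknown honest set $\mathcal H$:

$$\min_x\ \Phi(x):=f(x,y^\star(x)),\qquad y^\star(x):=\arg\min_y g(x,y),\qquad (f,g):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}(f_i,g_i).\tag{1}$$

Anonymous (2027) gave the first robust methods for (1) that are both single-loop and fully first-order, FOBFBL and FOBFBL-M. They use a Lagrangian multiplier λ and an aggregator with robustness coefficient κ. With $\Sigma_\lambda:=\sigma_f^2+\lambda^2\sigma_g^2$, Theorem 3 of that paper gives

$$\mathbb E\|\nabla\Phi(\hat x)\|^2=\mathcal O\Big(\sqrt{(1/n+\kappa)\Sigma_\lambda/K}+\kappa(\zeta_f^2+\lambda^2\zeta_g^2)+\lambda^{-2}\Big).\tag{2}$$

Its Theorem 1 has no κ in the first term, but adds $\kappa\Sigma_\lambda$ to the floor.

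Three obstacles separate these bounds from the optimum. *First*, the hidden constants depend on λ, so the bias cannot be traded against the other terms at a known cost. *Second*, every aggregator has κ ≥ δ (Allouah et al., 2023). No multiplier therefore brings the floor in (2) below $\delta\zeta_f^2+\sqrt\delta\,\zeta_g$. *Third*, one must give up either linear speedup or a noise-free floor.

**Table 1.** Guarantees for a squared hypergradient norm ε above a constant multiple of the floor. Here $N_\varepsilon=\sigma_f^2\varepsilon^{-2}+\sigma_g^2\varepsilon^{-3}$, and an additive 1/ε is omitted. The first two rows take κ ≍ δ, optimize λ, and ignore the dependence of hidden constants on λ.

| Method | Error floor | Oracle calls per client |
|---|---|---|
| FOBFBL | $\delta(\sigma_f^2+\zeta_f^2)+\sqrt\delta(\sigma_g+\zeta_g)$ | $N_\varepsilon/n$ |
| FOBFBL-M | $\delta\zeta_f^2+\sqrt\delta\,\zeta_g$ | $(1/n+\delta)N_\varepsilon$ |
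| **Theorem 1** | $\delta^2(\zeta_f^2+\zeta_g^2)+\min\{\delta\zeta_g,\delta^2\}$ | $(1/n+\delta\varepsilon)N_\varepsilon$ |
| **Lower bound, Theorem 3** | the same | the same |

We remove all three obstacles. Our contributions are the following.

- We give a single-loop, fully first-order method with the guarantee in Table 1. It uses $\mathcal O(1/\varepsilon)$ communication rounds, and its constants do not depend on λ.
- We prove a matching lower bound for all randomized algorithms. Two of its Byzantine terms, $\sigma_g\sqrt{\delta/K}$ and $\min\{\delta\zeta_g,\delta^2\}$, are specific to bilevel problems. They measure the damage done by falsifying lower-level curvature.
- We extend the Byzantine terms, with matching lower bounds, to every smoothness order and to last-iterate guarantees under the PL condition.

### 1.1 Related Work

**Fully first-order bilevel optimization.** The Lagrangian approach is due to Kwon et al. (2023). Our outer loop is the three-variable recursion of Dagréou et al. (2022), with the projected finite differences of Yang et al. (2023). Higher-order differences were brought to bilevel optimization by Chen et al. (2026). Their complexity without faults is studied by Pan & Yang (2026) and Wu et al. (2026). Arjevani et al. (2023) and Gu et al. (2026) proved the single-machine lower bounds behind our two sampling terms. Appendix C.3 adapts their constructions to parallel clients.

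**Byzantine robustness.** Other robust bilevel methods use Hessian-vector products (Li et al., 2026) or inner loops (Maralappanavar & Bharath, 2025). For single-level problems, the optimal floor is δζ² under a mean-square heterogeneity bound (Karimireddy et al., 2022) and δ²ζ² under a clientwise bound (Murata et al., 2024). Allen-Zhu et al. (2021) filter on client histories, but keep a δ-dependent leading term. Shi et al. (2025) show that such a term is necessary with a worst-case robust aggregator. Their bound does not cover a purpose-built rule like ours.

**Online robust estimation.** The closest precursor of our aggregator is the online filter of Kane et al. (2024). It builds on Diakonikolas et al. (2016) and loses a logarithm of the horizon. We also use the sparse-PCA relaxation of d'Aspremont et al. (2007) and a weight update suggested by the completion theorem of Parrott (1978). Our noise bound uses the barrier method of Batson et al. (2012), which Srivastava & Vershynin (2013) applied to random vectors.

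## 2 PRELIMINARIES

**Problem formulation.** A fixed set of at most b < n/2 clients is Byzantine. Write

$$\delta=b/n,\qquad \bar\delta=(b+1)/n,\qquad \gamma=1-2\delta .$$

The server knows b and the sender of each message. Byzantine clients may collude and may see the honest reports of the current round.

**Algorithms.** An algorithm runs for K steps. In each step, every honest client makes at most one oracle call, which returns estimates of $\nabla f_i$ and $\nabla g_i$ at one point. Communication, computation and randomization between steps are unrestricted. The server finally outputs $\hat x$. One iteration of FOBFBL uses $\mathcal O(1)$ calls, so this K agrees with the one in (2) up to a constant.

**Notation.** If client i reports $u_i^s$ in round s, its history is the stacked vector $X_i^t=(u_i^1,\dots,u_i^t)$. We write $X^tv=\sum_iv_iX_i^t$, and $\bar X_S^t$ for the mean over a set S. Other stacked sequences are written $m^{1:t}$. A point w of a convex set is *stationary* for J if $\langle\nabla J(w),w'-w\rangle\le0$ for all w′ in the set. Every maximizer is stationary. All ties are broken measurably.

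## 3 METHODOLOGY

### 3.1 First-Order Reformulation

With all derivatives evaluated at $(x,y^\star(x))$,

$$\nabla\Phi(x)=\nabla_xf+\nabla^2_{xy}g\;q^\star(x),\qquad q^\star(x):=-[\nabla^2_{yy}g]^{-1}\nabla_yf.\tag{3}$$

We track $y^\star$ by a variable z and $q^\star$ by a variable q. Fix an order p ≥ 1. Let $\alpha_0,\dots,\alpha_p$ satisfy $\sum_j\alpha_jP(j)=P'(0)$ for every polynomial P of degree at most p. In particular, $\sum_j\alpha_j=0$. For λ ≥ 1, the direction of client i is $h_i=(h_{x,i},h_{q,i},h_{z,i})$, where

$$(h_{x,i},h_{q,i})=\nabla f_i(x,z)+\lambda\sum_{j=0}^p\alpha_j\nabla g_i\Big(x,z+\frac{jq}\lambda\Big),\qquad h_{z,i}=\nabla_yg_i(x,z).\tag{4}$$

For p = 1, the second term is the Lagrangian correction $\lambda[\nabla g_i(x,y)-\nabla g_i(x,z)]$ with $y=z+q/\lambda$. The change of variables has two benefits. The targets $y^\star$ and $q^\star$ do not depend on λ. Moreover, while q stays bounded, the disagreement between honest clients stays bounded as λ grows.

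### 3.2 The Proposed Algorithms

The constant L is defined in Section 4.1, and the stepsize η = η(L) in Lemma 6.

> **Algorithm 1 (outer loop).** Start from $(x^1,q^1,z^1)=0$. For t = 1, …, T:
>
> 1. The server broadcasts $(x^t,q^t,z^t)$.
> 2. Each honest client evaluates (4), averaging B oracle calls at each of the p+1 points, and sends the result $u_i^t$.
> 3. The server computes the aggregate $\hat u^t$ and sets
> $$x^{t+1}=x^t-\eta\hat u_x^t,\qquad q^{t+1}=\Pi(q^t-\hat u_q^t/L),\qquad z^{t+1}=z^t-\hat u_z^t/L,$$
> where Π is the projection onto the ball of radius L² about the origin.
>
> Return $\hat x$ drawn uniformly from $x^1,\dots,x^T$.

If b = 0, the aggregate is the average. For b ≥ 1, the server examines whole histories. Honest noise has small spectral norm across clients and rounds, whereas honest heterogeneity is small for each client separately. The rule below uses both facts. It first builds a coarse center, and then discounts only $\mathcal O(b)$ reports around that center.

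Let $r=\lfloor(1+\gamma)b\rfloor$, so that

$$b\le r\le2b,\qquad n-2r\ge\gamma^2n.\tag{5}$$

A *list* initially contains all clients, each with one unit of credit. To *charge* it with scores $\tau_i\ge0$, subtract $a\tau_i$ from each member's credit, with a as large as nonnegativity allows. Members left without credit are removed permanently. Each charge removes at least one member.

> **Algorithm 2 (aggregation at level M > 0).** Set $\Lambda_1=96\gamma^{-3}nM/b$ and $\Lambda_2=6\cdot10^4\gamma^{-7}M$. Keep two lists S and S′, and *fail* as soon as either has lost more than r members. In round t:
>
> 1. While some unit vector e has $\sum_{i\in S}\langle e,X_i^t-\bar X_S^t\rangle^2>\Lambda_1$, charge S with $\tau_i=(\langle e,X_i^t\rangle-\vartheta)^2$. Here ϑ is a median of all n numbers $\langle e,X_i^t\rangle$.
> 2. Among probability vectors supported on S, let $w^t$ be stationary for
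> $$I_{t-1}(w)=\sum_{s<t}\Big\|\sum_i(w_i-w_i^s)u_i^s\Big\|^2-\Lambda_1\|w\|^2 .$$
> Set $m^t=\sum_iw_i^tu_i^t$ and $Y_i^t=X_i^t-m^{1:t}$.
> 3. Let $N(P)=\operatorname{tr}P+b^{-1}\sum_{ij}|P_{ij}|$. Let $\Lambda^t(S')$ be the maximum of $\sum_{ij}P_{ij}\langle Y_i^t,Y_j^t\rangle$ over $P\succeq0$ supported on S′×S′ with N(P) ≤ 1. While $\Lambda^t(S')>\Lambda_2$, take a maximizer P and charge S′ with $\tau_i=P_{ii}+b^{-1}\sum_j|P_{ij}|$.
> 4. On $\Theta_t=\{\theta\in[0,1]^n:\sum_i\theta_i\le r,\ \theta_i=1\text{ for }i\notin S'\}$, let $\theta^t$ be stationary for
> $$J_{t-1}(\theta)=\sum_{s<t}\Big\|\sum_i(\theta_i-\theta_i^s)(u_i^s-m^s)\Big\|^2-33\Lambda_2\sum_i(\theta_i+\theta_i^2).$$
> Output $m^t+\frac1n\sum_i(1-\theta_i^t)(u_i^t-m^t)$.

The aggregate $\hat u^t$ is the output of the lowest level among $M_0,4M_0,16M_0,\dots$ that has not failed by the end of round t. We take $M_0=\lambda^{-2p}$. A new level is started by replaying the past rounds. Its weights depend only on the inner products $\langle u_i^s,u_j^s\rangle$, so the server's subproblems have sizes independent of the model dimension.

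## 4 CONVERGENCE ANALYSIS

### 4.1 Assumptions

A single constant L ≥ 2 bounds all regularity parameters.

**Assumption 1 (Client regularity).** For $i\in\mathcal H$, the gradients $\nabla f_i$ and $\nabla g_i$ are L-Lipschitz, $\|\nabla_yf_i\|\le L$, and $g_i(x,\cdot)$ is (1/L)-strongly convex.

**Assumption 2 (Noise).** Given the past, honest oracle calls are unbiased and independent across clients. Their mean-square errors are at most $\sigma_f^2$ for $\nabla f_i$ and $\sigma_g^2$ for $\nabla g_i$.

**Assumption 3 (Dissimilarity).** For $i\in\mathcal H$, we have $\|\nabla f_i-\nabla f\|\le\zeta_f$ and $\|\nabla g_i-\nabla g\|\le\zeta_g$ everywhere.

**Assumption 4 (Order-p regularity of the average).** The Hessian $\nabla^2g$ is L-Lipschitz, and the p-th derivative of ∇g in y is L-Lipschitz in y. Moreover, $\Phi(0)-\Phi_*\le L$ and $\|y^\star(0)\|\le L$, where $\Phi_*=\inf\Phi$.

**Assumption 5 (PL condition).** For all x, $\frac12\|\nabla\Phi(x)\|^2\ge(\Phi(x)-\Phi_*)/L$.

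For p = 1, Assumptions 1–4 are those behind (2), with the starting point moved to the origin. Merging the partial-gradient oracles used there at most doubles the variances. Below, c and C denote positive constants depending only on L, p and γ.

### 4.2 Convergence Results

Define the floor and the two rates by

$$\mathcal E_p=\delta^2(\zeta_f^2+\zeta_g^2)+\min\big\{(\delta\zeta_g)^{\frac{2p}{p+1}},\delta^2\big\},$$

$$\mathcal R_p=\underbrace{\frac1K+\Big(\frac{\sigma_f^2}{nK}\Big)^{\frac12}+\Big(\frac{\sigma_g^2}{nK}\Big)^{\frac p{2p+1}}}_{\text{fault-free error}}+\underbrace{\frac{\delta\sigma_f^2}K+\Big(\frac{\delta\sigma_g^2}K\Big)^{\frac p{p+1}}}_{\text{Byzantine transient}}+\mathcal E_p,$$

$$\mathcal R_p^{\rm PL}=\frac{\bar\delta\sigma_f^2}K+\Big(\frac{\bar\delta\sigma_g^2}K\Big)^{\frac p{p+1}}+\mathcal E_p .$$

Also put $Z_\lambda=\zeta_f^2+\zeta_g^2+\min\{\lambda^2\zeta_g^2,1\}$ and $K'=\lfloor K/(p+1)\rfloor$.

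**Theorem 1 (Nonconvex upper level).** *Suppose Assumptions 1–4 hold. For every λ ≥ 1 and 1 ≤ T ≤ K′, Algorithm 1 with B = ⌊K′/T⌋ satisfies*

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\Big(\frac1T+\frac{T\Sigma_\lambda}{nK}+\frac{\delta\Sigma_\lambda}K+\delta^2Z_\lambda+\lambda^{-2p}\Big).\tag{6}$$

*If $\mathcal R_p\le\varepsilon\le1$, the choices $\lambda=\varepsilon^{-1/(2p)}$ and $T=\min\{K',\lceil1/\varepsilon\rceil\}$ give $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\varepsilon$.*

**Theorem 2 (PL upper level).** *Suppose Assumptions 1–5 hold and K′ ≥ 2. Let ε ∈ (0,1] satisfy $\varepsilon\ge\mathcal R_p^{\rm PL}$. Run Algorithm 1 with $\lambda=\varepsilon^{-1/(2p)}$, T = ⌊K′/2⌋ and the batch sizes of Appendix B.3, restarting the aggregator in every round. Then each client makes at most K calls, and*

$$\mathbb E[\Phi(x^{T+1})-\Phi_*]\le C(e^{-cK}+\varepsilon).$$

**Theorem 3 (Lower bounds).** *Let L ≥ L₀, where L₀ depends only on p. Fix any n, b < n/2, K ≥ 1, and any noise and heterogeneity levels. The following hold for every algorithm.*

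*(a) Some instance satisfying Assumptions 1–5, together with some attack, forces both $\mathbb E\|\nabla\Phi(\hat x)\|^2$ and $\mathbb E[\Phi(\hat x)-\Phi_*]$ to be at least $c\min\{1,\mathcal R_p^{\rm PL}\}$.*

*(b) For p = 1, some instance of sufficiently large dimension satisfying Assumptions 1–4, together with some attack, forces $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\min\{1,\mathcal R_1\}$.*

The output $\hat x=0$ always has error at most C. Hence **the minimax squared hypergradient norm for p = 1 is $\Theta(\min\{1,\mathcal R_1\})$.**

**Remark 1 (The floor).** For p = 1, the lower-level part of the floor has three regimes. It has order δζ_g for ζ_g ≤ δ, order δ² for δ ≤ ζ_g ≤ 1, and order δ²ζ_g² for ζ_g ≥ 1. The plateau arises because smoothness limits how much curvature one client can claim. Anonymous (2027) compares (2) with a lower bound $\Omega(\delta(\zeta_f^2+\zeta_g^2))$ of Li et al. (2026). Theorem 1 shows that no bound of that form holds under the clientwise Assumption 3.

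**Remark 2 (Linear speedup).** For ε above the floor, the optimal number of calls is $\varepsilon^{-1}+(1/n+\delta\varepsilon)N_\varepsilon$. Once ε ≤ 1/b, the Byzantine clients cost only a constant factor. For constant δ and small ε, this improves the sampling cost in (2) by a factor of order n. Under the PL condition, Theorem 3(a) shows that the factor 1/n + δ is unavoidable.

**Remark 3 (Smoother lower levels).** As p grows, the exponent 2p/(p+1) approaches the single-level exponent 2. Every Byzantine term is optimal for every p. For p ≥ 2, we do not prove optimality of the fault-free term involving σ_g in $\mathcal R_p$.

## 5 CONCLUSION

We have characterized the joint dependence of Byzantine-robust bilevel learning on the horizon, the number of clients, the corruption level, the noise and the heterogeneity. The results concern oracle calls and communication rounds, and they assume that the server solves its subproblems exactly. We have not optimized the dependence on L or on 1 − 2δ. Finding a cheaper aggregator with the same guarantee, and testing it empirically, remain open.

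## A TECHNICAL LEMMAS

Lemmas 1 and 2 analyze the aggregator deterministically, for b ≥ 1. Lemma 3 controls the honest noise.

Call $\mathcal G\subseteq[n]$ an *M-core* if $|\mathcal G^c|\le(1+\gamma/4)b$ and, for some vector μ,

$$X_i^T=\mu+D_i+A_i\quad(i\in\mathcal G),\qquad\|D_i\|^2\le M/b,\qquad\|A\|_{\rm op}^2\le M.\tag{7}$$

Here A is the matrix with columns $A_i$. Truncation gives the same decomposition at each t ≤ T. For nonempty sets $U\subseteq U'$, the vector $v=\mathbf 1_U/|U|-\mathbf 1_{U'}/|U'|$ satisfies

$$\|v\|_1=\frac{2|U'\setminus U|}{|U'|},\qquad\|v\|^2=\frac{|U'\setminus U|}{|U||U'|},\qquad\|v\|_\infty\le\frac1{|U|}.\tag{8}$$

**Lemma 1 (One level).** *Let $o^t$ be the output of Algorithm 2 at level M, and let $S_t,S_t'$ be its lists after round t.*

*(a) For arbitrary reports, if the algorithm has not failed by the end of round t, then*

$$\|o^{1:t}-\bar X_U^t\|\le C\sqrt{bM}/n\quad\text{for all }U\subseteq S_t'\text{ with }|U|\ge n-2r .$$

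*(b) If an M-core exists, the algorithm never fails.*

*Proof.* **The center.** After step 1, $\|X^tv\|^2\le\Lambda_1\|v\|^2$ for every v that is supported on $S_t$ and sums to zero. We claim that $I_t\le0$ on the probability vectors supported on $S_t$. This is clear for t = 0.

The quadratics $I_t$ and $I_{t-1}$ have the same value and gradient at $w^t$. With $v=w-w^t$,

$$I_t(w)=I_{t-1}(w^t)+\langle\nabla I_{t-1}(w^t),v\rangle+\big(\|X^tv\|^2-\Lambda_1\|v\|^2\big).$$

The first term is nonpositive by induction, since $S_t\subseteq S_{t-1}$. The second is nonpositive by stationarity, and the third by step 1. This proves the claim. Taking w uniform on a nonempty set $U\subseteq S_t$ gives

$$\|m^{1:t}-\bar X_U^t\|^2\le\Lambda_1/|U|.\tag{9}$$

**The discounts.** Taking P proportional to $vv^\top$ in step 3 gives

$$\|Y^tv\|^2\le\Lambda_2\big(\|v\|^2+\|v\|_1^2/b\big)\quad\text{whenever }\operatorname{supp}v\subseteq S'_t.\tag{10}$$

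We claim that $J_t(\theta)\le0$ for every $\theta\in\Theta_t$ with at most 3b nonzero entries. This is clear for t = 0. Suppose it holds for t − 1, and note that $\Theta_t\subseteq\Theta_{t-1}$.

Write the first sum in $J_{t-1}$ as $\|E(\theta)\|^2$, where $E(\theta)-Y^{t-1}\theta$ is constant in θ. The vertices of $\Theta_t$ are 0/1 vectors with at most r ≤ 2b ones. The induction hypothesis gives $\|E\|^2\le132\Lambda_2b$ at each vertex. By convexity, this bound holds on all of $\Theta_t$.

If $i\in S_t'$ and $\theta_i^t>0$, then decreasing $\theta_i^t$ is feasible. Stationarity gives $2\langle E(\theta^t),Y_i^{t-1}\rangle\ge33\Lambda_2$. If there were b such indices, summing over them and using (10) would give

$$33\Lambda_2b\le2\sqrt{132\Lambda_2b}\,\sqrt{2\Lambda_2b}<33\Lambda_2b,$$

which is impossible. Thus $\theta^t$ has fewer than b nonzero entries in $S_t'$, and at most 3b in total. In particular, $J_{t-1}(\theta^t)\le0$.

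For θ as in the claim, $v=\theta-\theta^t$ is supported on at most 4b indices, all in $S'_t$. Hence (10) gives $\|Y^tv\|^2\le5\Lambda_2\|v\|^2$, and

$$J_t(\theta)=J_{t-1}(\theta^t)+\langle\nabla J_{t-1}(\theta^t),v\rangle+\|Y^tv\|^2-33\Lambda_2\|v\|^2\le0 .$$

This proves the claim.

**Part (a).** Apply the claim to the indicator of the complement of $S'_t$:

$$\Big\|o^{1:t}-m^{1:t}-\frac1n\sum_{i\in S'_t}Y_i^t\Big\|^2\le\frac{132\Lambda_2b}{n^2}.$$

We have $\bar X_U^t=m^{1:t}+\bar Y_U^t$ and

$$\frac1n\sum_{i\in S'_t}Y_i^t-\bar Y_U^t=\frac1n\sum_{i\in S'_t\setminus U}Y_i^t-\frac{n-|U|}n\,\bar Y_U^t .$$

By (5), $n-|U|\le4b$ and $|U|\ge\gamma^2n$. By (10), the sum over $S'_t\setminus U$ has squared norm at most $20\Lambda_2b$, and $\|\bar Y_U^t\|^2\le2\Lambda_2/(\gamma^2b)$. The triangle inequality proves (a).

**Part (b).** Let $\mathcal G$ be an M-core. It suffices to show that members of $\mathcal G$ receive at most a fraction γ/4 of the total score in each charge. The total credit taken from a list is then at most $|\mathcal G^c|/(1-\gamma/4)\le(1+\gamma)b$, so the list loses at most r members.

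*Charges in step 1.* By (7), the matrix with columns $X_i^t-\mu^{1:t}$, $i\in\mathcal G$, has squared operator norm at most 4nM/b. At least $n/2-r\ge\gamma^2n/2$ members of $\mathcal G$ lie weakly on each side of the median ϑ. Therefore $(\vartheta-\langle e,\mu^{1:t}\rangle)^2\le8M/(\gamma^2b)$, and

$$\sum_{i\in\mathcal G\cap S}\tau_i\le\frac{8nM}b+\frac{16nM}{\gamma^2b}\le\frac\gamma4\Lambda_1 .$$

The total score exceeds Λ₁, because the mean minimizes the sum of squared deviations. This gives the required fraction.

*Charges in step 3.* Apply (9) and the same operator-norm bound to $U=S_t\cap\mathcal G$, which has at least γ²n members. This gives

$$\|m^{1:t}-\mu^{1:t}\|^2\le\frac{4\Lambda_1}{\gamma^2n}=\frac{384M}{\gamma^5b}.$$

For $i\in\mathcal G$ we can therefore write $Y_i^t=A_i+D_i'$ with $\|D_i'\|^2\le441\gamma^{-5}M/b$. Every $P\succeq0$ supported on $\mathcal G\times\mathcal G$ then satisfies

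$$\|Y^tP^{1/2}\|_F^2\le2M\operatorname{tr}P+\frac{882M}{\gamma^5b}\sum_{ij}|P_{ij}|\le\frac{\gamma^2}{64}\Lambda_2N(P).$$

Now let P be the maximizer in a charge, with value Λ > Λ₂. Then $\sum_i\tau_i=N(P)=1$. Let P′ be the restriction of P to $\mathcal G^c\times\mathcal G^c$. Splitting the columns of $Y^t$ between $\mathcal G$ and $\mathcal G^c$ gives

$$\sqrt\Lambda=\|Y^tP^{1/2}\|_F\le\frac\gamma8\sqrt\Lambda+\sqrt{\Lambda N(P')},$$

where the last term uses the maximality of Λ. Hence $\sum_{i\notin\mathcal G}\tau_i\ge N(P')\ge(1-\gamma/8)^2\ge1-\gamma/4$. □

**Lemma 2 (All levels).** *If $\mathcal G$ is an M-core, then $\|\hat u^{1:T}-\bar X_{\mathcal G}^T\|^2\le Cb(M+M_0)/n^2$.*

*Proof.* Let $M^{(1)}<\dots<M^{(k)}$ be the levels used. Let $o_l$ be the output sequence of level $M^{(l)}$, and let $t_l$ be the last round in which it is used. Lemma 1(b) gives $M^{(k)}\le\max\{M_0,4M\}$. Padding with zeros,

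$$\hat u^{1:T}-o_k^{1:T}=\sum_{l<k}(o_l-o_{l+1})^{1:t_l}.$$

Neither of the levels l and l+1 has failed by round $t_l$. Apply Lemma 1(a) to both, with U the intersection of their second lists. The l-th summand then has norm at most $C\sqrt{bM^{(l+1)}}/n$. These bounds grow geometrically, so their sum is at most $C\sqrt{bM^{(k)}}/n$.

For the last level, take $U=S'_T\cap\mathcal G$. Lemma 1(a) bounds $\|o_k^{1:T}-\bar X_U^T\|$ by $C\sqrt{bM^{(k)}}/n$. Finally, (5), (7) and (8) give

$$\|\bar X_U^T-\bar X_{\mathcal G}^T\|\le\sqrt M\,\|v\|+\sqrt{M/b}\,\|v\|_1\le C\sqrt{bM}/n.\qquad\square$$

The noise histories of different clients are dependent, since the clients share their query points. The next lemma handles this using only second moments.

**Lemma 3 (Adaptive noise).** *Suppose that, given the past, the vectors $\xi_i^t$, $i\in\mathcal H$, are independent and centered, with second moments at most s². There are random $\Delta_i\ge0$ with $\mathbb E\sum_i\Delta_i\le2nTs^2$ such that, simultaneously for all v,*

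$$\sum_{t=1}^T\Big\|\sum_iv_i\xi_i^t\Big\|^2\le8(n+T)s^2\|v\|^2+2\sum_i\Delta_iv_i^2 .$$

*Proof.* Assume s > 0 and put β = 4s². Let $\Xi_t$ have columns $\xi_i^t$. We split $\Xi_t=A_t+E_t$ so that the matrix

$$R_t:=(n+t)\beta I-\sum_{k\le t}A_k^\top A_k$$

stays positive definite, with $\operatorname{tr}R_t^{-1}\le1/\beta$. This holds for t = 0. Given $R_{t-1}$, set

$$R=R_{t-1}+\beta I,\qquad Q=R^{-1}+\frac{R^{-2}}{\beta\operatorname{tr}R^{-2}},\qquad\mathcal K=\{A:\operatorname{tr}(QA^\top A)\le1\}.$$

Every $A_t\in\mathcal K$ preserves the invariant. To see this, put $W=A_t^\top A_t$ and $a=\operatorname{tr}(R^{-1}W)$. Membership in $\mathcal K$ gives a < 1 and $\operatorname{tr}(R^{-2}W)\le(1-a)\beta\operatorname{tr}R^{-2}$. Since $R^{-1/2}WR^{-1/2}\preceq aI$, we have $R_t=R-W\succ0$ and

$$R_t^{-1}\preceq R^{-1}+(1-a)^{-1}R^{-1}WR^{-1}.$$

Thus $\operatorname{tr}R_t^{-1}\le\operatorname{tr}R^{-1}+\beta\operatorname{tr}R^{-2}\le\operatorname{tr}R_{t-1}^{-1}$. The last step applies $\frac1{x+\beta}+\frac\beta{(x+\beta)^2}\le\frac1x$ to each eigenvalue.

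Choose $A_t\in\mathcal K$ to minimize $\rho_t:=\sum_i\|E_{t,i}\|$, the sum of the column norms of $E_t$. Condition on the past. We have $\mathbb E\operatorname{tr}(Q\Xi_t^\top\Xi_t)\le s^2\operatorname{tr}Q\le1/2$, so $\mathbb P(\rho_t>0)\le1/2$. Cauchy–Schwarz gives $(\mathbb E\rho_t)^2\le\frac12\mathbb E\rho_t^2$. Since $\rho_t$ is 1-Lipschitz in each column of $\Xi_t$, the Efron–Stein inequality gives $\operatorname{Var}\rho_t\le ns^2$. Together these yield $\mathbb E\rho_t^2\le2ns^2$.

Set $\Delta_i=\sum_t\rho_t\|E_{t,i}\|$, so that $\sum_i\Delta_i=\sum_t\rho_t^2$. Cauchy–Schwarz gives $\sum_t\|E_tv\|^2\le\sum_i\Delta_iv_i^2$. Since $R_T\succ0$, we also have $\sum_t\|A_tv\|^2\le4(n+T)s^2\|v\|^2$. Combining the two bounds proves the lemma. □

## B CONVERGENCE ANALYSIS OF ALGORITHM 1

### B.1 Auxiliary Lemmas

The following three lemmas are proved in Appendix B.4.

**Lemma 4 (Aggregation error).** *Suppose the honest reports are $u_i^t=\mu^t+d_i^t+\xi_i^t$, where $\sum_{i\in\mathcal H}d_i^t=0$, $\|d_i^t\|\le\zeta$, and $\xi_i^t$ is as in Lemma 3. Then*

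$$\mathbb E\sum_{t=1}^T\|\hat u^t-\mu^t\|^2\le C\Big(\frac{Ts^2}n+\delta s^2+T\delta^2\zeta^2+M_0\Big).$$

The term δs² is paid once over the whole run. This is the source of the linear speedup.

Define the ideal direction, with derivatives evaluated at (x,z), and the total error by

$$H(x,q,z)=\big(\nabla_xf+\nabla_{xy}^2g\,q,\ \ \nabla_yf+\nabla_{yy}^2g\,q,\ \ \nabla_yg\big),\qquad e^t=\hat u^t-H(x^t,q^t,z^t).$$

**Lemma 5 (Noise, heterogeneity and bias).** *The reports in Algorithm 1 satisfy the hypotheses of Lemma 4 with $s^2=C\Sigma_\lambda/B$ and $\zeta^2=CZ_\lambda$. Moreover, $\|\mu^t-H(x^t,q^t,z^t)\|\le C\lambda^{-p}$.*

**Lemma 6 (Descent and tracking).** *Let $\mathsf z_t=\|z^t-y^\star(x^t)\|$ and $\mathsf q_t=\|q^t-q^\star(x^t)\|$. There are η, a₀ > 0 and c₁ ∈ (0,1), depending only on L, such that $V_t=\Phi(x^t)-\Phi_*+\mathsf q_t^2+a_0\mathsf z_t^2$ satisfies, on every sample path,*

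$$V_{t+1}\le V_t-c\big(\|\nabla\Phi(x^t)\|^2+\mathsf q_t^2+\mathsf z_t^2\big)+C\|e^t\|^2 .$$

*Under Assumption 5, it also satisfies $V_{t+1}\le(1-c_1)V_t+C\|e^t\|^2$.*

### B.2 Proof of Theorem 1: Nonconvex Convergence

Assumptions 1 and 4 give $V_1\le C$. Sum Lemma 6 over t, and apply Lemmas 4 and 5 with $M_0=\lambda^{-2p}$:

$$\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\Big(\frac1T+\frac{\Sigma_\lambda}{nB}+\frac{\delta\Sigma_\lambda}{BT}+\delta^2Z_\lambda+\lambda^{-2p}\Big).$$

Each client makes (p+1)BT ≤ K calls, and BT ≥ K′/2 ≥ cK. This proves (6).

Now let $\mathcal R_p\le\varepsilon\le1$ and $\lambda^2=\varepsilon^{-1/p}$. The definition of $\mathcal R_p$ gives

$$\frac{\sigma_f^2}{nK}\le\varepsilon^2,\qquad\frac{\sigma_g^2}{nK}\le\varepsilon^{2+1/p},\qquad\frac{\delta\sigma_f^2}K\le\varepsilon,\qquad\frac{\delta\sigma_g^2}K\le\varepsilon^{1+1/p}.$$

Hence $\Sigma_\lambda/(nK)\le2\varepsilon^2$ and $\delta\Sigma_\lambda/K\le2\varepsilon$. Since $\mathcal E_p\le\varepsilon$, either δ² ≤ ε or $(\delta\zeta_g)^2\le\varepsilon^{1+1/p}$. In both cases, $\delta^2Z_\lambda\le2\varepsilon$. Finally, ε ≥ 1/K gives c/ε ≤ T ≤ 2/ε. Every term of (6) is therefore at most Cε. □

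### B.3 Proof of Theorem 2: Convergence under the PL Condition

In round t, use the batch size

$$B_t=\big\lceil\tfrac14c_1K'(1-c_1/2)^{T-t}\big\rceil .$$

Then $\sum_tB_t\le T+K'/2\le K'$, which respects the budget. Lemma 5 and Lemma 4 with horizon one give

$$\mathbb E\|e^t\|^2\le C\big(\bar\delta\Sigma_\lambda/B_t+\delta^2Z_\lambda+\lambda^{-2p}\big).$$

A geometric sum shows that $\sum_t(1-c_1)^{T-t}/B_t\le C/K$. Unrolling Lemma 6 therefore yields

$$\mathbb EV_{T+1}\le C\big(e^{-cK}+\bar\delta\Sigma_\lambda/K+\delta^2Z_\lambda+\lambda^{-2p}\big).$$

As in Appendix B.2, $\mathcal R_p^{\rm PL}\le\varepsilon$ makes each of the last three terms at most 2ε. □

### B.4 Proofs of the Auxiliary Lemmas

**Proof of Lemma 4.** The average honest noise has total mean square at most 2Ts²/n. This settles the case b = 0. For b ≥ 1, it remains to bound $\hat u^{1:T}-\bar X_{\mathcal H}^T$.

Take $\Delta_i$ from Lemma 3 and put $\Delta=\sum_i\Delta_i$. Form $\mathcal G$ by deleting from $\mathcal H$ the ⌊γb/4⌋ clients with the largest $\Delta_i$. The remaining clients have $\Delta_i\le4\Delta/(\gamma b)$. Thus $\mathcal G$ is an M-core for the random level

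$$M=bT\zeta^2+8(n+T)s^2+\frac{8\Delta}{\gamma b}.$$

Lemma 2 is deterministic, so it applies to this random core.

For $\mathcal G\subseteq\mathcal H$, the vector in (8) has $\|v\|_1\le\delta$, $\|v\|^2\le b/n^2$ and $\|v\|_\infty\le2/n$. By the bound on $d_i^t$ and Lemma 3, the heterogeneity part and the noise part of $\bar X_{\mathcal G}^T-\bar X_{\mathcal H}^T$ each have squared norm at most bM/n². Hence

$$\|\hat u^{1:T}-\bar X_{\mathcal H}^T\|^2\le Cb(M+M_0)/n^2 .$$

The lemma follows from $\mathbb E[bM/n^2]\le T\delta^2\zeta^2+8\delta s^2+CTs^2/n$. □

**Proof of Lemma 5.** Let $\mu^t$ be the honest average of (4), and put $d_i^t=h_i-\mu^t$. Each report is a fixed linear combination of batch averages. The coefficients are $\mathcal O(1)$ for $\nabla f_i$ and $\mathcal O(\lambda)$ for $\nabla g_i$, which gives the noise bound.

Let $\tilde g_i=g_i-g$ and consider $\lambda\sum_j\alpha_j\nabla\tilde g_i(x,z+jq/\lambda)$. By Assumption 3, its norm is at most Cλζ_g. Since $\sum_j\alpha_j=0$, we may also subtract $\nabla\tilde g_i(x,z)$ from each gradient. As $\nabla\tilde g_i$ is 2L-Lipschitz and $\|q\|\le L^2$, the norm is then at most C. The other parts of $d_i^t$ have norms at most ζ_f and ζ_g. This gives $\zeta^2=CZ_\lambda$.

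Finally, the p-th derivative of $P(a)=\nabla g(x,z+aq/\lambda)$ is $C\lambda^{-p-1}$-Lipschitz. Taylor's theorem gives $\|\lambda\sum_j\alpha_jP(j)-\lambda P'(0)\|\le C\lambda^{-p}$. Since $\lambda P'(0)=(\nabla_{xy}^2g\,q,\nabla^2_{yy}g\,q)$, this is the bias bound. □

**Proof of Lemma 6.** Strong convexity makes $y^\star$ L²-Lipschitz. The factors $\nabla_yf$, $\nabla^2_{xy}g$ and $[\nabla^2_{yy}g]^{-1}$ in (3) are bounded and Lipschitz. Hence $q^\star$ and ∇Φ are C-Lipschitz, and $\|q^\star\|\le L^2$.

Put ϱ = L⁻², so that $\|I-\nabla_{yy}^2g/L\|\le1-\varrho$ everywhere. The q-block of H differs from $\nabla^2_{yy}g(x,z)(q-q^\star(x))$ by at most $C\mathsf z_t$. Since Π is nonexpansive and fixes $q^\star$,

$$\begin{aligned}\mathsf z_{t+1}&\le(1-\varrho)\mathsf z_t+C(\|e^t\|+\eta\|\hat u_x^t\|),\\ \mathsf q_{t+1}&\le(1-\varrho)\mathsf q_t+C(\mathsf z_t+\|e^t\|+\eta\|\hat u_x^t\|),\\ \|\hat u_x^t-\nabla\Phi(x^t)\|&\le C(\mathsf z_t+\mathsf q_t+\|e^t\|).\end{aligned}$$

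Square the first two bounds using $((1-\varrho)a+a')^2\le(1-\varrho)a^2+a'^2/\varrho$. Combine the third with the smoothness of Φ and polarization. For some $C_1=C_1(L)$,

$$\begin{aligned}\mathsf z_{t+1}^2&\le(1-\varrho)\mathsf z_t^2+C_1(\|e^t\|^2+\eta^2\|\hat u_x^t\|^2),\\ \mathsf q_{t+1}^2&\le(1-\varrho)\mathsf q_t^2+C_1(\mathsf z_t^2+\|e^t\|^2+\eta^2\|\hat u_x^t\|^2),\\ \Phi(x^{t+1})&\le\Phi(x^t)-\tfrac\eta2\|\nabla\Phi(x^t)\|^2-(\tfrac\eta2-C_1\eta^2)\|\hat u_x^t\|^2+C_1\eta(\mathsf z_t^2+\mathsf q_t^2+\|e^t\|^2).\end{aligned}$$

Take $a_0=1+C_1/\varrho$ and $\eta=\min\{\varrho,(2+a_0)^{-1}\}/(2C_1)$. In the resulting bound on $V_{t+1}-V_t$, the coefficients of $\mathsf z_t^2$ and $\mathsf q_t^2$ are at most −ϱ/2. The coefficient of $\|\hat u_x^t\|^2$ is nonpositive. This proves the first claim. Under Assumption 5, $\|\nabla\Phi(x^t)\|^2+\mathsf q_t^2+\mathsf z_t^2\ge cV_t$, which proves the second. □

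## C LOWER BOUNDS

Each rate is a sum of at most eight terms. It therefore suffices to prove a lower bound for each positive term, truncated at one. Fix a smooth, compactly supported function χ with χ(t) = t on [−1,1].

### C.1 Three Pairs of Problems

Let x and y be scalars, and let a, ν ∈ (0,1]. Each pair is obtained by adding ±ψ to one function of a base problem.

| Pair | Base f | Base g | Perturbation ψ | Resulting $\Phi_\pm(x)$ |
|---|---|---|---|---|
| A | $x^2/2$ | $y^2/2$ | $ax$, added to f | $x^2/2\pm ax$ |
| B | $x^2/2+\sqrt{1+y^2}$ | $(y-x)^2/2$ | $-ay$, added to g | $x^2/2+\sqrt{1+(x\pm a)^2}$ |
| C | $x^2/2+y$ | $y^2/2$ | $-c_0\nu^{p+2}\sin(x/\nu)\chi(y/\nu)$, added to g | $x^2/2\pm c_0\nu^{p+1}\sin(x/\nu)$ |

In pair C, choose $c_0=c_0(p)\le1/2$ so that

$$\|D^k\psi\|\le\tfrac12\nu^{p+2-k}\qquad(1\le k\le p+2).\tag{11}$$

The lower level is then ½-strongly convex in y. The point $\pm c_0\nu^{p+1}\sin(x/\nu)$ lies in [−ν,ν], where χ(y/ν) = y/ν. It is therefore the lower-level minimizer, which justifies the last entry of the table. All six problems satisfy Assumptions 1, 4 and 5 when L ≥ L₀.

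In each pair, $\frac12\le\Phi_\pm''\le2$ and $\Phi'_\pm(0)=\pm\epsilon$. The values of ϵ are a, $a/\sqrt{1+a^2}$ and $c_0\nu^p$, respectively. The two minimizers thus lie on opposite sides of zero, each at distance at least ϵ/2 from it.

Call x *bad* for a problem if it is at distance at least ϵ/2 from that problem's minimizer. Every x is bad for at least one member of a pair. At a bad point, both the squared gradient and the function gap are at least ϵ²/16.

### C.2 Proof of Theorem 3(a): The Byzantine Terms

**Heterogeneity.** Let b ≥ 1 and use exact oracles. Give b clients the perturbation $+\frac{n-b}b\psi$, give another b clients $-\frac{n-b}b\psi$, and leave the rest unperturbed. All clients follow the protocol.

Declaring either group Byzantine produces the same execution. The honest average, however, has perturbation +ψ in one case and −ψ in the other. In one of the two cases, the output is bad with probability at least 1/2.

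The dissimilarity is at most $\sup\|\nabla\psi\|/\delta$. We may therefore use:

- pair A with $a=\min\{1,\delta\zeta_f\}$;
- pair B with $a=\min\{1,\delta\zeta_g\}$;
- pair C with $\nu^p=\min\{\delta,(\delta\zeta_g)^{p/(p+1)}\}$.

In pair C, (11) bounds each client's Hessian perturbation by $\nu^p/(2\delta)\le1/2$. In pairs A and B, the perturbations are linear and leave $\nabla_yf_i$ unchanged. Assumption 1 thus holds for every client. The three values of ϵ² give the three terms of $\mathcal E_p$.

**Noise.** Give all clients the same problem, with perturbation ±ψ. Put $\pi=\bar\delta/(4K)$. On a client's k-th call, the oracle replaces ±∇ψ by $\omega_k\nabla\psi/\pi$. Here $\omega_k$ equals the sign of the problem with probability π and is zero otherwise, independently across calls and clients. The oracle is unbiased, with variance at most $\sup\|\nabla\psi\|^2/\pi$.

A client's tape $(\omega_1,\dots,\omega_K)$ has law $P_\pm=(1-\beta)P_0+\beta Q_\pm$. Here $P_0$ is the point mass at the zero tape, $Q_\pm$ is the law conditioned on being nonzero, and $\beta\le K\pi=\bar\delta/4$. We use the contamination argument of Chen et al. (2018), based on the identity

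$$\frac{P_++\beta Q_-}{1+\beta}=\frac{P_-+\beta Q_+}{1+\beta}.$$

In problem ±, corrupt each client independently with probability β/(1+β). A corrupted client follows the protocol using a tape drawn from $Q_\mp$. The output has the same law in both problems, so it is bad for one of them with probability at least 1/2.

By Markov's inequality, more than b clients are corrupted with probability at most nβ/(b+1) ≤ 1/4. Hence, conditional on some fixed corrupted set of size at most b, the output is bad with probability at least 1/4. Under this conditioning, the honest tapes remain independent with the correct law.

Use pair A with $a=\min\{1,\sigma_f\sqrt\pi\}$ and pair C with $\nu^{p+1}=\min\{1,\sigma_g\sqrt\pi\}$. These give the two remaining terms of $\mathcal R_p^{\rm PL}$. □

### C.3 Proof of Theorem 3(b): The Fault-Free Terms

Part (a) covers every term of $\mathcal R_1$ that contains δ. For the other three, all clients will be honest and identical. We use the chain of Carmon et al. (2020) and Arjevani et al. (2023) in the following form. Let $\mathsf P_\ell$ set all coordinates after the ℓ-th to zero.

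**Fact (Gu et al., 2026, Lemmas 4.2 and 4.3, at unit scale).** *For every N ≥ 1, there are smooth $\Psi_0,\Psi_1:\mathbb R^N\to\mathbb R$ such that, with $\Psi=\Psi_0+\Psi_1$ and a numerical constant C:*

1. *$\Psi(0)-\inf\Psi\le CN$, $\|\nabla\Psi\|_\infty\le23$ and $\|D^2\Psi\|\le C$.*
2. *If $|a_N|\le1$, then some j has $|a_j|\le1$ and $|\partial_j\Psi(a)|\ge1$.*
3. *$\|D^k\Psi_1\|\le C$ for k = 0, 1, 2, 3.*
4. *If $|a_j|\le1/4$ for all j > ℓ, then $\Psi_0$ and $\Psi_0\circ\mathsf P_\ell$ have the same value and gradient at a. So do $\Psi_1$ and $\Psi_1\circ\mathsf P_{\ell+1}$.*

**Hiding the coordinates.** Let $x=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^{d_0}$. Draw independent uniform unit vectors $e_j\in\mathbb R^{d_0}$, and define

$$\phi_j(x)=\frac{2\langle e_j,x_j\rangle}{\sqrt{1+\|x_j\|^2}},\qquad F_0=\Psi_0\circ\phi+\frac12\sum_j(\|x_j\|-2)_+^2,\qquad F_1=\Psi_1\circ\phi,\qquad F=F_0+F_1 .$$

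Each $\phi_j$ depends on one block, and its first three derivatives have numerical bounds. Hence $\|D^k\phi[v,\dots,v]\|\le C\|v\|^k$ for 1 ≤ k ≤ 3, and $\|D^2\phi[v,v]\|_1\le C\|v\|^2$. By the chain rule, $F_1$ and its first three derivatives are bounded, and ∇F and $\nabla F_0$ are C-Lipschitz. Also $F(0)-\inf F\le CN$.

We claim that $|\phi_N(x)|\le1$ implies $\|\nabla F(x)\|\ge1/51$. Take j from property 2 and put $t=\|x_j\|$. The j-th block of ∇F is $\partial_j\Psi\,\nabla\phi_j$ plus a radial vector of length $(t-2)_+$. Moreover, $2(1+t^2)^{-3/2}\le\|\nabla\phi_j\|\le2$.

- If t ≤ 2, the block has norm at least $2\cdot5^{-3/2}$.
- If 2 < t ≤ 50, then $|\phi_j|\le1$ bounds the absolute cosine between $e_j$ and $x_j$ by √5/4. The component of the block orthogonal to $x_j$ has norm at least $(1+t^2)^{-1/2}\ge1/51$.
- If t > 50, the block has norm at least 48 − 46 = 2.

**The instances.** Let ν ≤ ν₀ for a small numerical constant ν₀, and put $N=\lfloor\nu^{-2}\rfloor$. With y scalar, define

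$$\begin{aligned}\text{(I)}\quad&f=\nu^2F_0(x/\nu)+\nu^2F_1(x/\nu),&&g=y^2/2;\\ \text{(II)}\quad&f=\nu^2F_0(x/\nu)+y,&&g=y^2/2-\nu^3\chi(y/\nu)F_1(x/\nu).\end{aligned}$$

In (II), the k-th derivative of the perturbation of g is $\mathcal O(\nu^{3-k})$ for k ≤ 3. Thus g is ½-strongly convex in y, and $y^\star(x)=\nu^2F_1(x/\nu)\in[-\nu,\nu]$. Both instances satisfy Assumptions 1, 3 and 4 for p = 1, and both have $\Phi(x)=\nu^2F(x/\nu)$.

The oracle multiplies the gradient of the term containing $F_1$ by ω/π, where ω is a fresh Bernoulli(π) coin. Its variance is zero if π = 1. Otherwise the variance is at most Cν²/π for f in (I), and at most Cν⁴/π for g in (II). The other function's oracle is exact.

**Progress.** Let $\ell_k$ count the steps among the first k in which some client's coin equals one. Consider a modified run. At step k it replaces $\Psi_0$ by $\Psi_0\circ\mathsf P_{\ell_{k-1}}$, and $\Psi_1$ by $\Psi_1\circ\mathsf P_{\ell_{k-1}+1}$.

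Fix the coins and the algorithm's randomness. In the modified run, the queries of step k+1 depend only on those $e_j$ with $j\le\ell_k$. The same holds for the output, with k = K. For any such point x and any $j>\ell_k$, Chebyshev's inequality gives

$$\mathbb P\big(|\phi_j(x/\nu)|>1/4\big)\le64/d_0 .$$

Take $d_0=256N(nK+1)$. With probability at least 3/4, none of these events occurs. In that case, property 4 and induction on k show that the modified run equals the true run.

We also have $\mathbb E\ell_K\le K\min\{1,n\pi\}$. If this is at most $\nu^{-2}/8$, then $\ell_K<N$ with probability at least 3/4. It follows that $\|\nabla\Phi(\hat x)\|\ge\nu/51$ with probability at least 1/2. Some fixed choice of the $e_j$ then has $\mathbb E\|\nabla\Phi(\hat x)\|^2\ge c\nu^2$.

**Parameters.** For the term 1/K, use (I) with π = 1 and $\nu^2=\min\{\nu_0^2,1/(8K)\}$.

For the sampling terms, take $\pi=\min\{1,(8nK\nu^2)^{-1}\}$, which meets the progress condition. The variance is at most CnKν⁴ in (I) and CnKν⁶ in (II). Assumption 2 therefore permits

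$$\nu^2=\min\Big\{\nu_0^2,\ c\Big(\frac{\sigma_f^2}{nK}\Big)^{1/2}\Big\}\ \text{ in (I)},\qquad\nu^2=\min\Big\{\nu_0^2,\ c\Big(\frac{\sigma_g^2}{nK}\Big)^{1/3}\Big\}\ \text{ in (II)}.$$

These are the remaining terms of $\mathcal R_1$. □
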